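# Selective support vector machines with large sets: the optimal exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract** In selective support vector classification, one pattern vector is chosen from each of $n$ labeled sets of $t$ vectors so that the chosen vectors have a large margin. Suppose that we are given $r$ and $\gamma$ such that every set lies in some ball of radius $r$ and some selection has margin at least $\gamma$. For fixed $0\le\beta<1$, we give a randomized method that finds a selection with margin greater than $\beta\gamma$ in time $t^{\Lambda}$, up to a factor polynomial in the input length and $\Lambda$, where
$$\Lambda=\frac{r^2}{\gamma^2}\int_0^1\frac{2x\,dx}{(1-\beta x)^2}.$$
The radius of the whole data set does not enter the exponent. Under the randomized Strong Exponential Time Hypothesis (SETH), $\Lambda$ cannot be replaced by $(1-\delta)\Lambda$ once $t$ is large enough in terms of $\beta$ and $\delta>0$. Under the randomized Exponential Time Hypothesis (ETH), $\Lambda$ is optimal up to an absolute constant factor for every $t\ge2$. For the soft margin formulation, consider coming within a factor $\beta^{-2}$ of a given objective value that is attained with a weight vector of norm at most $W$. The exponent of this task is $r^2W^2/(1-\beta)^2$, and it is optimal for large $t$ under SETH in the same sense.

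**Keywords** Classification · Support vector machines · Parameterized approximation · Strong Exponential Time Hypothesis

## 1 Introduction

A support vector machine (SVM) separates two classes of pattern vectors by the hyperplane of largest margin, which is found by convex quadratic programming. Seref et al. (2009) introduced the *selective* SVM. Here each pattern vector is replaced by a set of $t$ candidates with a common label, and one candidate must be chosen from each set. They showed that the resulting mixed 0-1 program is $\mathcal{NP}$-hard, by a reduction from PARTITION. They also proposed two heuristics based on restricted free slack, which they evaluated experimentally.

In their application, a set consists of recordings from one short time window of one trial. This suggests a parameter with no counterpart in the standard SVM, namely the radius $r$ of a single set. It can be arbitrarily smaller than the radius $R$ of the data, and for $r=0$ the problem is convex. In this study we ask how fast the cost of selection must grow with $r$. The answer involves the function
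$$F(\beta)=\int_0^1\frac{2x\,dx}{(1-\beta x)^2}=\frac{2}{\beta^2}\left(\frac{\beta}{1-\beta}+\ln(1-\beta)\right),\qquad F(0)=1. \tag{1}$$
It satisfies $1/(1-\beta)\le F(\beta)\le 2/(1-\beta)$.

If a given margin $\gamma$ is attainable, then a randomized method exceeds margin $\beta\gamma$ in time $t^{F(\beta)r^2/\gamma^2}$, up to polynomial factors for fixed $\beta$ (Theorem 5.1). Mere separation thus has exponent $r^2/\gamma^2$. Half of the margin has an exponent about $2.45$ times as large, and 90% of it about $16.5$ times as large. Under randomized SETH, these constants are optimal as $t\to\infty$ (Theorem 3.7). Under randomized ETH, they are optimal up to an absolute factor for all $t\ge 2$ (Theorem 3.8). For the soft margin program we obtain upper and lower bounds that match in the same sense under SETH (Theorems 3.7 and 5.2).

Selective classification is related to multiple instance learning, where alternating heuristics (Andrews et al. 2003), branch and bound (Kundakcioglu et al. 2010) and free slack (Seref et al. 2014) have been used. The closest running time bounds that we know concern other margin problems, and they are exponential in $R^2/\gamma^2$.

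- Karnin et al. (2012) solve the furthest hyperplane problem, which corresponds to sets $\{\mathbf x,-\mathbf x\}$, exactly in time $n^{O(R^2/\gamma^2)}$. They show that the power 2 cannot be lowered unless SAT has subexponential algorithms.
- Diakonikolas et al. (2019) obtain time $2^{\tilde O(R^2/\gamma^2)}$ for constant factor agnostic proper learning of halfspaces, and a lower bound $2^{(R/\gamma)^{2-o(1)}}$ under ETH.

For the selective problem itself, branching over the $t$ possible perceptron updates at a violated set finds a separable selection in time $t^{O(R^2/\gamma^2)}$, up to polynomial factors. Our results replace $R$ by $r$. For large $t$ and under SETH, they also identify the leading constant at every approximation ratio.

Several ingredients are borrowed. Guessing a short sequence of discrete answers follows Bădoiu et al. (2002). Our update resembles that of the structured perceptron (Collins 2002), and sampling it from dual weights appears in Clarkson et al. (2012). Encoding assignments by indicator vectors with local linear constraints is standard; see Diakonikolas et al. (2019). The main new ingredient is a gadget that forces nearly $\log_2t$ binary decisions for each unit of $r^2/\gamma^2$. Placing these gadgets at many scales produces the integral (1).

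Section 2 recalls the facts about SVMs that we need. Section 3 defines the approximation problems and proves the lower bounds. Section 4 introduces fractional selections, on which the methods of Sect. 5 are based. Section 6 concludes.

## 2 Support vector machines

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb Q^d$ have labels $y_i\in\{1,-1\}$, with both labels present, and put $\mathbf z_i=y_i\mathbf x_i$. The *margin* of these vectors is
$$\max_{\|\mathbf w\|\le1,\ b}\ \min_i\ (\langle\mathbf w,\mathbf z_i\rangle+y_ib).$$
It is positive exactly when the classes are strictly separable. For $C>0$, their *soft margin value* is
$$\min_{\mathbf w,b}\ \frac12\|\mathbf w\|^2+\frac C2\sum_i\bigl(1-\langle\mathbf w,\mathbf z_i\rangle-y_ib\bigr)_+^2 .$$

Let $\mathcal A$ be the set of probability vectors $\boldsymbol\alpha$ with $\sum_i\alpha_iy_i=0$, and write $\mathbf m=\sum_i\alpha_i\mathbf z_i$. We use the standard nearest point form of duality (Bennett and Bredensteiner 2000).

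**Lemma 2.1**

(a) *The margin equals $\min_{\boldsymbol\alpha\in\mathcal A}\|\mathbf m\|$. If it is positive, it is attained with $\mathbf w=\mathbf m/\|\mathbf m\|$ for the minimizing $\mathbf m$.*

(b) *Let $\Delta=\min_{\boldsymbol\alpha\in\mathcal A}(\|\mathbf m\|^2+\|\boldsymbol\alpha\|^2/C)$. The soft margin value equals $1/(2\Delta)$, and it is attained with $\mathbf w=\mathbf m/\Delta$ for the minimizing $\mathbf m$.*

Part (b) is part (a) applied to the vectors $(\mathbf z_i,\mathbf e_i/\sqrt C)$. Convex quadratic programs with rational data can be solved exactly in polynomial time (Kozlov et al. 1979). Below, $\log$ has base 2 and $[q]=\{1,\dots,q\}$.

## 3 Approximate selective SVM problems

We are given sets $\mathbf X_i=\{\mathbf x_{i,1},\dots,\mathbf x_{i,t}\}\subset\mathbb Q^d$ with labels $y_i$, where both labels are present. The vectors are indexed and may coincide. Put $\mathbf z_{i,k}=y_i\mathbf x_{i,k}$ and
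$$H_i(\mathbf w,b)=\max_k\,\langle\mathbf w,\mathbf z_{i,k}\rangle+y_ib .$$
A *selection* consists of one vector from each set. After the binary and slack variables are eliminated, the mixed 0-1 program of Seref et al. (2009) minimizes
$$\mathrm{Obj}(\mathbf w,b)=\frac12\|\mathbf w\|^2+\frac C2\sum_i(1-H_i(\mathbf w,b))_+^2 .$$

In the next two definitions $\beta$ is a fixed rational number. The input includes a rational $r>0$ such that each set lies in some ball of radius $r$.

**Definition 3.1** (Hard margin problem, $0\le\beta<1$) Given a rational $\gamma>0$ such that some selection has margin at least $\gamma$, find a selection with margin greater than $\beta\gamma$. The *exponent* of the instance is $\Lambda=F(\beta)r^2/\gamma^2$.

**Definition 3.2** (Soft margin problem, $0<\beta<1$) Given positive rationals $C,W,Z$ such that $\mathrm{Obj}(\mathbf w^*,b^*)\le Z$ for some $(\mathbf w^*,b^*)$ with $\|\mathbf w^*\|\le W$, find a selection with soft margin value less than $Z/\beta^2$. The *exponent* of the instance is $\Lambda=r^2W^2/(1-\beta)^2$.

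We write $S$ for the input length. Algorithms may be randomized and must succeed with probability at least $2/3$. Accordingly, we use the randomized forms of two hypotheses (Impagliazzo and Paturi 2001) about formulas with $N$ variables.

- **ETH.** For some $c>0$, 3-SAT cannot be solved in time $O(2^{cN})$.
- **SETH.** For every $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT cannot be solved in time $O(2^{(1-\delta)N})$.

### 3.1 Selectors

A *$t$-test* is a function
$$\varphi(\mathbf v)=\max_{k\le t}\,(\langle\mathbf u_k,\mathbf v\rangle+\tau_k),\qquad\|\mathbf u_k\|\le1 ,$$
where pieces may be repeated. Its *gap* on a random vector $\mathbf c$ is $\mathbb E\varphi(\mathbf c)-\varphi(\mathbb E\mathbf c)$. In our reduction, each set of radius about 1 will bound the gap of one test. We need these bounds to force a distribution to be nearly a point mass.

**Definition 3.3** (Selector) A *$(t,\varepsilon)$-selector* consists of rational vectors $\mathbf c_a$, $a\in\{0,1\}^h$, with nonnegative coordinates and a common norm $\sigma$, and a finite family $\Phi$ of rational $t$-tests. They must have the following property. If $a$ has distribution $p$ and every test in $\Phi$ has gap at most 1 on $\mathbf c_a$, then $\max_ap_a>1-\varepsilon$.

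For example, take $h=\lfloor\log t\rfloor$, $\mathbf c_a=7\mathbf e_a$ and the single test $\max_av_a$. The gap is $7(1-\max_ap_a)$, so this is a $(t,1/6)$-selector. We call it the *basic selector*.

The sharp bound requires $h/\sigma^2$ to be close to $\log t$, and we achieve this by a typical set argument. For a word $a\in[q]^\ell$, let $\mathbf e(a)=(\mathbf e_{a_1},\dots,\mathbf e_{a_\ell})\in\mathbb R^{q\ell}$. Let dist denote Hamming distance.

**Lemma 3.4** *Let $0<\varepsilon\le1/20$ be rational and let $0<\eta\le1$. For every sufficiently large $t$ there are integers $q,\ell$ and a rational $\Gamma>0$ such that $q\to\infty$ as $t\to\infty$,*
$$\Gamma^2\log q\ge(1-7\varepsilon)\log t,$$
*and the following holds. If a random word $a\in[q]^\ell$ satisfies $\mathbb E\,\mathrm{dist}(a,a')\ge\eta\ell$ for every fixed word $a'$, then some $t$-test has gap greater than $\Gamma$ on $\mathbf e(a)$.*

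*Proof* Fix a perfect square $K\ge144/(\varepsilon^4\eta)$, and put
$$\Gamma=(1-\varepsilon)^2\sqrt K,\qquad q=\bigl\lfloor t^{1/((1+2\varepsilon)K)}\bigr\rfloor,\qquad \ell=\lceil qK^2/\eta\rceil .$$
For large $t$ we have $K\log q\ge(\log t)/(1+3\varepsilon)$, which gives the stated inequality. For large $t$ we also have
$$2^{2K/\eta}q^{(1+\varepsilon)K}<t. \tag{2}$$

Suppose that every $t$-test has gap at most $\Gamma$. Let $\boldsymbol\mu=(\boldsymbol\mu_1,\dots,\boldsymbol\mu_\ell)=\mathbb E\,\mathbf e(a)$, and let $a_j'$ be a most likely value of $a_j$. For $x\in[q]$ define
$$f_j(x)=\mathbf 1[x\ne a'_j],\qquad g_j(x)=\|\mathbf e_x-\boldsymbol\mu_j\|^2 .$$
Both functions take values in $[0,2]$. Moreover,
$$\mathbb Eg_j(a_j)=1-\|\boldsymbol\mu_j\|^2\ge1-\|\boldsymbol\mu_j\|_\infty=\mathbb Ef_j(a_j).$$
Form a random set $I\subseteq[\ell]$, independent of $a$, by including each position independently with probability
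$$\pi=K\Big/\sum_j\mathbb Ef_j(a_j)\le \frac K{\eta\ell}\le1 .$$

Let $\psi_j:[q]\to[0,2]$ be arbitrary. We show that $\Psi=\sum_{j\in I}\psi_j(a_j)$ is concentrated. The full sum $\sum_{j\le\ell}\psi_j(a_j)$ equals $\langle\mathbf u,\mathbf e(a)\rangle$ for a vector with $\|\mathbf u\|\le2\sqrt{q\ell}$. The test $|\langle\mathbf u,\mathbf v-\boldsymbol\mu\rangle|/(2\sqrt{q\ell})$ shows that this sum has mean absolute deviation at most $2\Gamma\sqrt{q\ell}$. Given $a$, the variable $\Psi$ has mean $\pi\langle\mathbf u,\mathbf e(a)\rangle$ and variance at most $4\pi\ell\le4K/\eta$. By the choice of $\ell$,
$$\mathbb E|\Psi-\mathbb E\Psi|\le2\sqrt{K/\eta}+2\pi\Gamma\sqrt{q\ell}\le4\sqrt{K/\eta}.$$
By Markov's inequality, $|\Psi-\mathbb E\Psi|>\varepsilon K$ has probability at most $\varepsilon/3$.

Apply this to $\psi_j=f_j$, to $\psi_j=g_j$ and to $\psi_j=1$. The three means are equal to $K$, at least $K$, and at most $K/\eta$, respectively. Hence, with probability at least $1-\varepsilon$,
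$$\sum_{j\in I}f_j(a_j)\le(1+\varepsilon)K,\qquad\sum_{j\in I}g_j(a_j)\ge(1-\varepsilon)K,\qquad|I|\le2K/\eta. \tag{3}$$
Fix an $I$ for which (3) has probability at least $1-\varepsilon$ over $a$. Let $B\subseteq[q]^I$ be the set of partial words satisfying (3). Such a word is determined by the positions where it differs from $a'$ and by its symbols there. Therefore $|B|<t$ by (2).

For $x\in B$, let $\mathbf u_x$ be the unit vector whose blocks are proportional to $\mathbf e_{x_j}-\boldsymbol\mu_j$ for $j\in I$, with one common positive factor, and are zero elsewhere. Then
$$\varphi(\mathbf v)=\max\Bigl\{0,\ \max_{x\in B}\langle\mathbf u_x,\mathbf v-\boldsymbol\mu\rangle\Bigr\}$$
is a nonnegative $t$-test with $\varphi(\boldsymbol\mu)=0$. Whenever (3) holds, $\varphi(\mathbf e(a))\ge\sqrt{(1-\varepsilon)K}$. Its gap is thus at least $(1-\varepsilon)^{3/2}\sqrt K>\Gamma$, a contradiction. □

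**Lemma 3.5** *Let $0<\varepsilon\le1/20$ be rational. For every sufficiently large $t$ there is a $(t,\varepsilon)$-selector with $h\ge(1-9\varepsilon)\sigma^2\log t$.*

*Proof* Apply Lemma 3.4 with $\eta=\varepsilon^2/2$. A Hamming ball of radius $\varepsilon\ell$ contains at most $2^\ell q^{\varepsilon\ell}$ words. The greedy construction of Gilbert (1952) therefore gives at least $2^{-\ell}q^{(1-\varepsilon)\ell}$ words at pairwise distance greater than $\varepsilon\ell$. For large $q$ we may keep $2^h$ of them, with $h\ge(1-2\varepsilon)\ell\log q$.

Identify these codewords with $\{0,1\}^h$, and put $\mathbf c_a=\mathbf e(a)/\Gamma$. Then $\sigma^2=\ell/\Gamma^2$, so
$$h/\sigma^2\ge(1-2\varepsilon)\Gamma^2\log q\ge(1-9\varepsilon)\log t.$$

Let $p$ be a distribution on the codewords with $\max_ap_a\le1-\varepsilon$. Every word $a'$ is within distance $\varepsilon\ell/2$ of at most one codeword, so $\mathbb E\,\mathrm{dist}(a,a')\ge\eta\ell$. If $\varphi$ is the test given by Lemma 3.4, then $\mathbf v\mapsto\varphi(\Gamma\mathbf v)/\Gamma$ is a $t$-test with gap greater than 1 on $\mathbf c_a$.

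A small perturbation makes this test rational. By continuity, its gap remains greater than 1 in a neighborhood of $p$. The distributions with $\max_ap_a\le1-\varepsilon$ form a compact set, so finitely many such tests suffice. □

The selector is a finite object depending only on $t$ and $\varepsilon$. These are constants in the reductions below, so the selector can be built into the reduction.

### 3.2 Construction of the instances

Fix $\kappa$, a $(t,\varepsilon)$-selector with $\varepsilon\le1/(2\kappa)$, and a rational $0<\theta<1$. Fix a rational $0<\nu\le\min\{1/4,\theta/(8\sigma)\}$.

Consider a $\kappa$-CNF formula with $N$ variables. After adding unused variables, divide the variables into $J\ge N/h$ groups of size $h$. The construction also depends on rational *scales* $s_1,\dots,s_J\in(0,2]$ and an integer $A\ge1$.

We write the coordinates of a weight vector as
$$\mathbf w=\bigl(Ap_0,\ (p_{j,a}/J)_{j\in[J],\,a\in\{0,1\}^h},\ \mathbf v_1,\dots,\mathbf v_J\bigr).$$
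Let $L$ be the subspace defined by
$$\sum_ap_{j,a}=p_0,\qquad\mathbf v_j=s_j\sum_ap_{j,a}\mathbf c_a,\qquad j=1,\dots,J .$$
For a literal $l$ whose variable is in group $j$, let $P(l)$ be the sum of $p_{j,a}$ over the assignments $a$ that make $l$ true.

Every rational linear function on $L$ is the inner product with a unique rational vector of $L$. This vector is computed in polynomial time by orthogonal projection. To *add* a list of at most $t$ functions means to add two sets. The first consists of their vectors, padded by repetition, and has label $+1$. The second consists of the negatives of these vectors and has label $-1$. We add the following lists.

1. For every $j$ and every $\varphi\in\Phi$, with pieces $(\mathbf u_k,\tau_k)$, add the functions
$$p_0-s_j\sum_ap_{j,a}\varphi(\mathbf c_a)+\langle\mathbf u_k,\mathbf v_j\rangle+s_j\tau_kp_0,\qquad k=1,\dots,t. \tag{4}$$
2. For every $j$ and $a$, add the single function $2^hp_{j,a}/\nu$.
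3. For every clause, add the single function $4\sum_lP(l)-2p_0$, where $l$ runs over the literals of the clause.

Let $H(\mathbf w)=\min_iH_i(\mathbf w,0)$. The sets come in mirrored pairs, so $\min_iH_i(\mathbf w,b)=H(\mathbf w)-|b|$. Projecting $\mathbf w$ onto $L$ changes no $H_i$ and does not increase the norm. We may therefore always assume that $\mathbf w\in L$.

**Lemma 3.6** *Let $\tau$ be the largest $|\tau_k|$ occurring in $\Phi$.*

(a) *Every set lies in a ball of radius $r=1+2\tau/A$.*

(b) *If the formula is satisfiable, then some $\mathbf w\in L$ has $p_0=1$, $H(\mathbf w)\ge1-\theta$ and $\|\mathbf w\|^2\le A^2+1+\sigma^2\sum_js_j^2$.*

(c) *If $\mathbf w\in L$ and $H(\mathbf w)>0$, then $p_0>0$. Rescale so that $p_0=1$, and call group $j$ settled if $H(\mathbf w)>1-s_j$. A settled group has $\|\mathbf v_j\|\ge(1-\varepsilon)\sigma s_j$. If all groups are settled, then the formula is satisfiable.*

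*Proof* (a) Only the last two terms of (4) depend on $k$. Their coefficient vector has norm at most $1+2\tau/A$, and projection does not increase this norm.

For (b) and (c), observe the following. If $p_0=1$ and $p_j=(p_{j,a})_a$ is a probability distribution, then the maximum of the functions (4) equals
$$1-s_j\cdot(\text{gap of }\varphi\text{ under }p_j). \tag{5}$$

(b) Let $a_j$ be the restriction of a satisfying assignment to group $j$. Let $p_j$ put mass $1-\nu$ on $a_j$ and spread mass $\nu$ uniformly over $\{0,1\}^h$. Tests are 1-Lipschitz, so every gap is at most
$$\mathbb E\|\mathbf c_a-\mathbb E\mathbf c_a\|\le2\,\mathbb E\|\mathbf c_a-\mathbf c_{a_j}\|\le4\nu\sigma\le\theta/2 .$$
Thus (5) is at least $1-\theta$. The functions in items 2 and 3 are at least 1. The norm bound follows from $\sum_{j,a}(p_{j,a}/J)^2\le1$ and $\|\mathbf v_j\|\le\sigma s_j$.

(c) Item 2 gives $p_{j,a}>0$, and hence $p_0>0$. If group $j$ is settled, then all its gaps are less than 1 by (5). So some $a_j$ has $p_{j,a_j}>1-\varepsilon$. The vectors $\mathbf c_a$ are nonnegative, which gives $\|\mathbf v_j\|\ge(1-\varepsilon)\sigma s_j$.

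By item 3, each clause has a literal with $P(l)>1/(2\kappa)\ge\varepsilon$. If all groups are settled, then this literal is true under $(a_1,\dots,a_J)$. □

### 3.3 Lower bounds

**Theorem 3.7** *Assume SETH. Consider either the hard margin or the soft margin problem, and fix $\beta$ and $0<\delta<1$. There is a $t_0$ such that, for every fixed $t\ge t_0$, the problem cannot be solved in time $t^{(1-\delta)\Lambda}\,\mathrm{poly}(S,\Lambda)$.*

*Proof* Choose $\kappa$ such that $\kappa$-SAT cannot be solved in time $O(2^{(1-\delta/4)N})$. For large $N$, we construct in polynomial time an instance with three properties:

- If the formula is satisfiable, then the promise of the problem holds.
- If a selection of the required quality exists, then the formula is satisfiable.
- $\Lambda\log t\le(1+\delta/2)N$.

Given these properties, run the supposed algorithm for its allotted time and check its output by Lemma 2.1. This decides the formula in time $2^{(1-\delta/2)N}\mathrm{poly}(N)$, a contradiction.

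Let $\varepsilon\le\min\{1/20,1/(2\kappa)\}$ be a small positive rational, to be chosen in terms of $\beta$, $\delta$ and $\kappa$ only. Let $t$ be large enough for Lemma 3.5. Use the selector of that lemma, and put $\theta=\varepsilon$.

*Hard margin.* Put $M=\lceil1/\varepsilon\rceil$ and
$$\omega_m=1-(1-\varepsilon)^3\beta\,\frac{m-1}M\quad(m\in[M]),\qquad F_\varepsilon=\sum_{m=1}^M\frac{2m-1}{M^2\omega_m^2}.$$
This is a Riemann sum for (1) with a slightly smaller parameter, and $F_\varepsilon\to F(\beta)$ as $\varepsilon\to0$. Let
$$V=\Bigl\lceil\sqrt{\sigma^2N/(hF_\varepsilon)}\Bigr\rceil,\qquad J_m=\left\lceil\frac{V^2(2m-1)}{\sigma^2M^2\omega_m^2}\right\rceil,\qquad A=\lceil\sqrt V\rceil,\qquad\gamma=\frac{(1-\varepsilon)^2}V .$$
Use $J_m$ groups of scale $\omega_m$, which we call level $m$. The total number of groups is at least $V^2F_\varepsilon/\sigma^2\ge N/h$.

If the formula is satisfiable, then Lemma 3.6(b) gives $H(\mathbf w)\ge1-\varepsilon$ and, for large $N$,
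$$\|\mathbf w\|^2\le A^2+1+V^2+M\sigma^2\le V^2/(1-\varepsilon)^2 .$$
So some selection has margin at least $\gamma$.

Conversely, suppose that a selection has margin greater than $\beta\gamma$. Then some $\mathbf w\in L$ has $H(\mathbf w)>\beta\gamma\|\mathbf w\|$, and we may take $p_0=1$. We show by induction that every level is settled. If the levels below $m$ are settled, then
$$\|\mathbf w\|^2\ge(1-\varepsilon)^2\sigma^2\sum_{m'<m}J_{m'}\omega_{m'}^2\ge(1-\varepsilon)^2V^2\frac{(m-1)^2}{M^2}.$$
Therefore $H(\mathbf w)>(1-\varepsilon)^3\beta(m-1)/M=1-\omega_m$, and level $m$ is settled. By Lemma 3.6(c), the formula is satisfiable.

Finally, $r=1+o(1)$ as $N\to\infty$, so
$$\Lambda\log t\le(1+o(1))\,\frac{F(\beta)}{F_\varepsilon(1-\varepsilon)^4(1-9\varepsilon)}\,N .$$
This is at most $(1+\delta/2)N$ when $\varepsilon$ is small and $N$ is large.

*Soft margin.* Use $J=\lceil N/h\rceil$ groups, all of scale $s=1-\beta(1-\varepsilon)/(1+4\varepsilon)$, and let $A=\lceil N^{1/4}\rceil$. Put
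$$W=\left\lceil\frac{\sqrt{A^2+1+\sigma^2s^2J}}{1-\varepsilon}\right\rceil,\qquad G=2+\frac1{\varepsilon(1-\varepsilon)},\qquad C=W^2,\qquad Z=CG^2 .$$
Repeat every set $\lceil G^2/(\beta\varepsilon)^2\rceil$ times. Then add the single function $-p_0/\varepsilon$ once. The notation $H(\mathbf w)$ continues to refer to the original sets.

If the formula is satisfiable, divide the vector of Lemma 3.6(b) by $1-\varepsilon$ and take $b=0$. Its norm is at most $W$. The original sets have no slack, and each of the two new sets has slack $G-1$. Hence $\mathrm{Obj}\le C/2+C(G-1)^2\le Z$.

Conversely, suppose that $\mathrm{Obj}(\mathbf w,b)<Z/\beta^2$. By convexity, a mirrored pair containing set $i$ contributes at least $C(1-H_i(\mathbf w,0))_+^2$ to the objective. The repeated sets therefore give $H(\mathbf w)>1-\varepsilon$, and so $p_0>0$. The new pair gives $p_0<\varepsilon G/\beta\le(1+4\varepsilon)/\beta$. Thus $H(\mathbf w/p_0)>1-s$. All groups are settled, and the formula is satisfiable.

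Finally,
$$\Lambda\log t\le(1+o(1))\,\frac{s^2}{(1-\beta)^2(1-\varepsilon)^2(1-9\varepsilon)}\,N .$$
Since $s\to1-\beta$ as $\varepsilon\to0$, this is again at most $(1+\delta/2)N$ for small $\varepsilon$ and large $N$. □

The basic selector gives a bound that holds for all set sizes.

**Theorem 3.8** *Assume ETH. There is an absolute constant $c>0$ such that, for every fixed $t\ge2$ and $0\le\beta<1$, the hard margin problem cannot be solved in time $t^{c\Lambda}\,\mathrm{poly}(S,\Lambda)$.*

*Proof* Use $\kappa=3$, the basic selector and $\theta=(1-\beta)/2$. Take $J=\lceil N/h\rceil$ groups of scale $4\theta$, and put $A=\lceil28\sqrt{\theta J}\rceil$ and $\gamma=(1-\theta)^2/A$.

If the formula is satisfiable, then the vector of Lemma 3.6(b) has $\|\mathbf w\|^2\le(1+\theta)A^2+1\le A^2/(1-\theta)^2$ for large $N$. So margin $\gamma$ is attainable.

Conversely, suppose that $H(\mathbf w)>\beta\gamma\|\mathbf w\|$ with $p_0=1$. Since $\|\mathbf w\|\ge A$, we have
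$$H(\mathbf w)>(1-2\theta)(1-\theta)^2\ge1-4\theta .$$
All groups are settled, and the formula is satisfiable.

Since $F(\beta)\le1/\theta$, $\theta\le1/2$ and $\log t\le2h$, we get $\Lambda\log t\le30000N$ for large $N$. The argument that opens the proof of Theorem 3.7 now contradicts ETH when $c$ is small enough. □

## 4 A fractional selection problem

A *fractional selection* takes a point $\bar{\mathbf z}_i$ in the convex hull of $\mathbf z_{i,1},\dots,\mathbf z_{i,t}$ for each $i$. Given a hyperplane $(\mathbf w,b)$, replacing $\bar{\mathbf z}_i$ by a vector that maximizes $\langle\mathbf w,\mathbf z_{i,k}\rangle$ decreases no functional margin. This replacement is the last step of the direct selection method of Seref et al. (2009). It is therefore enough to find a good fractional selection.

We choose the fractional point so that every possible perceptron update from it has a small effect on the norm. The program below is the dual of the minimum enclosing ball problem with an added linear term.

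**Lemma 4.1** *Let $\mathbf z_1,\dots,\mathbf z_t$ lie in a ball of radius $r$, let $\mathbf u$ be a vector and let $\lambda>0$. For a probability vector $p$, put $\bar{\mathbf z}=\sum_kp_k\mathbf z_k$. If $p$ maximizes the concave quadratic function*
$$2\langle\mathbf u,\bar{\mathbf z}\rangle+\lambda\Bigl(\sum_kp_k\|\mathbf z_k\|^2-\|\bar{\mathbf z}\|^2\Bigr), \tag{6}$$
*then $\|\mathbf u+\lambda(\mathbf z_k-\bar{\mathbf z})\|^2\le\|\mathbf u\|^2+\lambda^2r^2$ for every $k$.*

*Proof* The expression in parentheses is the variance $U=\sum_kp_k\|\mathbf z_k-\bar{\mathbf z}\|^2$. The mean minimizes the mean squared distance, so $U\le r^2$. At the maximum, the derivative of (6) toward the $k$th vertex of the simplex is nonpositive:
$$2\langle\mathbf u,\mathbf z_k-\bar{\mathbf z}\rangle+\lambda\bigl(\|\mathbf z_k-\bar{\mathbf z}\|^2-U\bigr)\le0 .$$
Multiply by $\lambda$ and add $\|\mathbf u\|^2+\lambda^2U$ to both sides. □

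The next lemma supplies the step sizes. It discretizes the same integral that appeared in the lower bound.

**Lemma 4.2** *Let $\Lambda=F(\beta)r^2/\gamma^2$ and $\zeta=(1-\beta)^2/(12(1+r^2/\gamma^2))$. In time $\mathrm{poly}(S,\Lambda)$ one can compute rationals*
$$0=\rho_0<\rho_1<\dots<\rho_T=1<\rho_{T+1}=1+\zeta$$
*with $T\le\Lambda+2+2\ln\frac1{1-\beta}$, such that $\gamma_j=\gamma(1-\beta\rho_j)$ is positive and*
$$r^2(\rho_j^2-\rho_{j-1}^2)\le\gamma_j^2,\qquad j=1,\dots,T+1. \tag{7}$$

*Proof* For $j=T+1$, we have $\gamma_j\ge\gamma(1-\beta)/2$. The left side of (7) is at most $3\zeta r^2\le\gamma^2(1-\beta)^2/4$, as required.

Take an integer $Q\ge2(\Lambda+1)r^2/(\gamma^2(1-\beta)^2)$ of polynomial bit length. Construct the other numbers downward from 1. Given $\rho_j$, let $\rho_{j-1}$ be the least nonnegative multiple of $1/Q$ satisfying (7). If $\rho_{j-1}>0$, then minimality gives
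$$r^2(\rho_j^2-\rho_{j-1}^2)>\gamma_j^2-\frac{2r^2}Q\ge\frac\Lambda{\Lambda+1}\gamma_j^2 .$$
So the sequence decreases strictly until it reaches 0. For $2\le j\le T$, the inequality $y\ge1+\ln y$ yields
$$\frac{r^2}{\gamma^2}\int_{\rho_{j-1}}^{\rho_j}\frac{2x\,dx}{(1-\beta x)^2}\ge\frac\Lambda{\Lambda+1}\cdot\frac{\gamma_j^2}{\gamma_{j-1}^2}\ge\frac\Lambda{\Lambda+1}\Bigl(1-2\ln\frac{\gamma_{j-1}}{\gamma_j}\Bigr).$$
The left sides sum to at most $\Lambda$, and $\gamma_1/\gamma_T\le1/(1-\beta)$. Hence $T-1-2\ln\frac1{1-\beta}\le\Lambda+1$. □

## 5 Selection methods

When a fractional selection has a poor margin, we cannot tell which set is responsible. However, the dual solution is a distribution on the sets under which the optimal selection is better on average. We sample one set from this distribution and guess its optimal vector.

### 5.1 Hard margin

---
**Algorithm 1** Sampled selection

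$\mathbf v\Leftarrow\mathbf 0$
**for** $j=1$ to $T+1$ **do**

1. $\lambda_j\Leftarrow(\rho_j^2-\rho_{j-1}^2)/\gamma_j$.
2. For every $i$, obtain $\bar{\mathbf z}_i$ from (6), applied to $\mathbf z_{i,1},\dots,\mathbf z_{i,t}$ with $\mathbf u=\rho_{j-1}\mathbf v$ and $\lambda=\lambda_j$.
3. Find $\boldsymbol\alpha\in\mathcal A$ minimizing the norm of $\mathbf m=\sum_i\alpha_i\bar{\mathbf z}_i$.
4. If $\|\mathbf m\|>\beta\gamma$, **return** a selection that maximizes $\langle\mathbf m,\mathbf z_{i,k}\rangle$ in each set.
5. Draw $i$ from $\boldsymbol\alpha$, and draw $k$ uniformly from $[t]$.
6. $\mathbf v\Leftarrow\dfrac{\rho_{j-1}\mathbf v+\lambda_j(\mathbf z_{i,k}-\bar{\mathbf z}_i+\mathbf m)}{\rho_j+\beta\gamma\lambda_j}$.
7. Round each coordinate of $\mathbf v$ toward zero to a multiple of $\zeta/(2d(T+1))$.

**end for**
**return** failure

---

**Theorem 5.1** *For every fixed $0\le\beta<1$, the hard margin problem can be solved in randomized time $t^\Lambda\,\mathrm{poly}(S,\Lambda)$. Here $t$ may be part of the input, and the polynomial depends only on $\beta$.*

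*Proof* By Lemma 2.1(a), every returned selection has margin greater than $\beta\gamma$. We show that Algorithm 1 returns a selection with probability at least $t^{-T}\zeta/4$.

Let $\mathbf v_j$ be the vector after iteration $j$. We first prove by induction that $\|\mathbf v_j\|\le1$. By (7), $\lambda_j^2r^2\le\rho_j^2-\rho_{j-1}^2$. Lemma 4.1 then gives
$$\|\rho_{j-1}\mathbf v_{j-1}+\lambda_j(\mathbf z_{i,k}-\bar{\mathbf z}_i)\|\le\rho_j .$$
Step 6 is reached only if $\|\mathbf m\|\le\beta\gamma$, so it produces a vector of norm at most 1. Step 7 does not increase the norm.

Fix $(\mathbf w^*,b^*)$ with $\|\mathbf w^*\|\le1$ and $H_i(\mathbf w^*,b^*)\ge\gamma$ for all $i$. Let $k^*(i)$ attain the maximum in $H_i(\mathbf w^*,b^*)$. Consider the *guided* run, in which step 5 always takes $k=k^*(i)$. Only the first $T$ guesses can affect the output. It therefore suffices to show that the guided run returns a selection with probability at least $\zeta/4$.

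Condition on the history before an iteration $j$ that reaches step 5. Since $\mathbb E\bar{\mathbf z}_i=\mathbf m$ and $\sum_i\alpha_iy_i=0$,
$$\mathbb E\langle\mathbf w^*,\mathbf z_{i,k^*(i)}-\bar{\mathbf z}_i+\mathbf m\rangle=\sum_i\alpha_iH_i(\mathbf w^*,b^*)\ge\gamma. \tag{8}$$
Define
$$D_j=\rho_j-\langle\mathbf w^*,\mathbf v_j\rangle,\qquad\theta_j=\frac{\rho_{j-1}}{\rho_j+\beta\gamma\lambda_j}\in[0,1].$$
The definition of $\lambda_j$ gives $\rho_j(\rho_j+\beta\gamma\lambda_j)=\rho_{j-1}^2+\gamma\lambda_j$. Combining this identity with (8), and allowing for the rounding, we obtain
$$\mathbb E[D_j\mid\text{history}]\le\theta_jD_{j-1}+\frac{\zeta}{2(T+1)}. \tag{9}$$

If the run returns in iteration $j$ or earlier, define $D_j=\theta_jD_{j-1}$ instead. Then (9) always holds, and always $D_j\ge-1$. Since $D_0=0$, it follows that $\mathbb ED_{T+1}\le\zeta/2$.

A run that fails has $D_{T+1}\ge\rho_{T+1}-1=\zeta$. So the success probability $P$ of the guided run satisfies $(1-P)\zeta-P\le\zeta/2$. Hence $P\ge\zeta/4$.

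Repeating Algorithm 1 independently $\lceil8t^T/\zeta\rceil$ times leaves a failure probability of at most $e^{-2}$. Each iteration solves $n+1$ convex quadratic programs, and step 7 keeps their data of polynomial length. The random draws take expected polynomial time by rejection sampling. Stopping at ten times the bound on the expected total time keeps the success probability above $2/3$. Finally, $t\le S$, so Lemma 4.2 gives $t^T\le t^\Lambda S^{2+2\ln(1/(1-\beta))}$. □

### 5.2 Soft margin

**Theorem 5.2** *For every fixed $0<\beta<1$, the soft margin problem can be solved in randomized time $t^\Lambda\,\mathrm{poly}(S,\Lambda)$, where $\Lambda=r^2W^2/(1-\beta)^2$.*

*Proof* Apply Lemma 4.2 with ratio $0$ in place of $\beta$, and with $\gamma=(1-\beta)/W$. This gives $T\le\Lambda+2$. Make three changes to Algorithm 1.

- In step 3, minimize $\|\mathbf m\|^2+\|\boldsymbol\alpha\|^2/C$, and let $\Delta$ be the minimum.
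- In step 4, return when $\Delta>\beta^2/(2Z)$.
- In step 6, put $\mathbf v\Leftarrow(\rho_{j-1}\mathbf v+\lambda_j(\mathbf z_{i,k}-\bar{\mathbf z}_i))/\rho_j$.

By Lemma 2.1(b), a returned selection has soft margin value less than $Z/\beta^2$. Lemma 4.1 again gives $\|\mathbf v_j\|\le1$.

Let $(\mathbf w^*,b^*)$ be the promised solution. Let $k^*(i)$ attain the maximum in $H_i(\mathbf w^*,b^*)$, and put $\xi_i^*=(1-H_i(\mathbf w^*,b^*))_+$. In an iteration that does not return, the Cauchy–Schwarz inequality gives
$$\langle\mathbf w^*,\mathbf m\rangle+\langle\boldsymbol\xi^*,\boldsymbol\alpha\rangle\le\sqrt{\|\mathbf w^*\|^2+C\|\boldsymbol\xi^*\|^2}\,\sqrt\Delta\le\beta .$$
Consequently,
$$\mathbb E\langle\mathbf w^*,\mathbf z_{i,k^*(i)}-\bar{\mathbf z}_i\rangle\ge1-\langle\boldsymbol\xi^*,\boldsymbol\alpha\rangle-\langle\mathbf w^*,\mathbf m\rangle\ge1-\beta .$$
After division by $W$, this is (8) for the new update and the vector $\mathbf w^*/W$, which has norm at most 1. The rest of the proof of Theorem 5.1 applies with ratio 0. □

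For a given $W$, this exponent depends neither on $C$ nor on the number of misclassified sets.

## 6 Conclusion

A fixed fraction of an attainable selective margin $\gamma$ can be reached in time exponential only in $(r/\gamma)^2\log t$, however widely the sets are spread. Under SETH, the coefficient $F(\beta)$ in this exponent is the best possible as $t$ grows. The same holds for the coefficient $(1-\beta)^{-2}$ in the soft margin problem. The lower bounds apply to all algorithms, and so they limit the worst-case guarantee of any refinement of the free slack heuristics.

Some questions remain open. For small sets, such as pairs, we have determined the hard margin exponent only up to a constant factor. Our methods are randomized, and we do not know a deterministic method with the same running time. Finally, the lower bounds place no restriction on the dimension or on the data radius $R$, so better constants may be possible when $R$ is comparable to $r$.

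## References

Andrews S, Tsochantaridis I, Hofmann T (2003) Support vector machines for multiple-instance learning. In: Advances in neural information processing systems 15

Bădoiu M, Har-Peled S, Indyk P (2002) Approximate clustering via core-sets. In: Proceedings of the 34th ACM symposium on theory of computing, pp. 250–257

Bennett KP, Bredensteiner EJ (2000) Duality and geometry in SVM classifiers. In: Proceedings of the 17th international conference on machine learning, pp. 57–64

Clarkson KL, Hazan E, Woodruff DP (2012) Sublinear optimization for machine learning. J ACM, 59(5):23

Collins M (2002) Discriminative training methods for hidden Markov models: theory and experiments with perceptron algorithms. In: Proceedings of EMNLP, pp. 1–8

Diakonikolas I, Kane DM, Manurangsi P (2019) Nearly tight bounds for robust proper learning of halfspaces with a margin. In: Advances in neural information processing systems 32. arXiv:1908.11335

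Gilbert EN (1952) A comparison of signalling alphabets. Bell Syst Tech J, 31(3):504–522

Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. J Comput Syst Sci, 62(2):367–375

Karnin Z, Liberty E, Lovett S, Schwartz R, Weinstein O (2012) Unsupervised SVMs: on the complexity of the furthest hyperplane problem. In: Proceedings of the 25th conference on learning theory. arXiv:1107.1358

Kozlov MK, Tarasov SP, Khachiyan LG (1979) Polynomial solvability of convex quadratic programming. Soviet Math Dokl, 20:1108–1111

Kundakcioglu OE, Seref O, Pardalos PM (2010) Multiple instance learning via margin maximization. Appl Numer Math, 60(4):358–369

Seref O, Chaovalitwongse WA, Brooks JP (2014) Relaxing support vectors for classification. Ann Oper Res, 216:229–255

Seref O, Kundakcioglu OE, Prokopyev OA, Pardalos PM (2009) Selective support vector machines. J Comb Optim, 17(1):3–20
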